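# The Critical Bandwidth for Atomic Decomposition of Signed Mixtures of Translates

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mixture of translates of a known waveform is an atomic decomposition if no other representation of the same signal has smaller total variation. We study real mixtures containing both signs, in which translations of opposite sign are a distance Δ > 0 apart and translations of equal sign may cluster. When the spectrum of the waveform is $[-f_c,f_c]$, we locate the critical cutoff of each such mixture at $D_*(1+O((\Delta D_*)^{-1/3}))$, where $D_*$ is a density defined by logarithmic potentials. Above this range the mixture is the unique atomic decomposition, and below it the mixture is not optimal. The leading constant is thus exact as $\Delta D_*\to\infty$. Two worst-case thresholds follow. If every window of length $d$ holds at most $r$ translations, all of one sign, the threshold is $f_cd=r+O(r^{2/3})$. For $N$ translations in total, it is $f_c\Delta=(2\lambda/\pi)N+O(N^{2/3})$, where $\lambda=0.6627\ldots$ is the Laplace limit.**

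## I. Introduction

Echoes and point images are commonly modeled as

$$x(t)=\sum_j c_j\psi(t-\tau_j),\qquad t\in\mathbb R, \tag{1}$$

where $\psi$ is known and the real numbers $c_j,\tau_j$ are not. Convex recovery methods depend on (1) being the cheapest representation of $x$ in the $\ell_1$ sense. Tang and Recht [1] proved that it is, provided the auto-correlation of $\psi$ and three of its derivatives decay integrably and all translations are far apart.

Subsequent guarantees for signed mixtures also impose a minimal separation, as in [2] for general kernels. For periodic low-pass data with a large cutoff $f_c$, Candès and Fernandez-Granda [3] require $2/f_c$, and Fernandez-Granda [4] requires $1.26/f_c$. Ferreira Da Costa and Dai [5] exhibit failures at separation asymptotic to $1/f_c$. Positive mixtures need no separation [6], and their stability is governed by the number of sources per window [7]. These results do not decide the case of a signed mixture whose terms of equal sign cluster. We answer three questions about this case, for waveforms with spectrum $[-f_c,f_c]$.

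1) Individual mixtures: how much bandwidth does a given mixture need? Theorem 1 gives matching upper and lower bounds, with the exact leading term and a power saving in the error.
2) Bounded local counts: what suffices if each window of length $d$ holds at most $r$ translations, all of one sign? The answer is $f_cd=r+O(r^{2/3})$.
3) Bounded total count: what suffices for $N$ translations with opposite signs $\Delta$ apart? The answer is $f_c\Delta=(0.4219\ldots)N+O(N^{2/3})$.

The sufficient conditions need only that the spectrum contain $[-f_c,f_c]$, and assume nothing about the decay of the auto-correlation. The constants in the error terms are absolute but are not computed. In particular, we do not improve the number $1.26$ for $r=1$.

The use of subharmonic functions to prescribe zeros of band-limited functions comes from Beurling–Malliavin theory [8], especially the treatments of Koosis [9] and Khabibullin [10]. Discretizing a Riesz measure is a standard device there [11]. Lemma 1 is the interpolation construction of Holt and Vaaler [12].

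Section II fixes the model. Section III states and proves the main theorem, Section IV derives the two explicit thresholds, and Section V concludes.

## II. Signal Model and Problem Setup

Let $\psi\in L^2(\mathbb R)\cap C_0(\mathbb R)$ be real. Its *spectrum* is the support of $\hat\psi(f)=\int\psi(t)e^{-2\pi ift}dt$. We write $\operatorname{sinc}z=(\sin z)/z$. The examples of [1] have the following spectra.

- Gaussian and Cauchy functions: the whole line. Convolution is then injective on measures, so uniqueness is elementary.
- The sinc function $\operatorname{sinc}(t/w)$: the interval $[-f_c,f_c]$ with $f_c=1/(2\pi w)$.
- The Airy function $(J_1(t/w)/t)^2$: the interval $[-f_c,f_c]$ with $f_c=1/(\pi w)$.

The translations $\Lambda=\{\tau_j\}$ form a finite or infinite increasing sequence with no finite accumulation point. The coefficients are nonzero and absolutely summable. Put

$$\mu=\sum_jc_j\delta_{\tau_j},\qquad n_\Lambda=\sum_j\delta_{\tau_j}.$$

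We call (1) an *atomic decomposition* if $\mu$ minimizes the total variation $\|\tilde\mu\|$ over all finite real Borel measures with $\psi*\tilde\mu=x$. It is the *unique* one if there is no other minimizer.

The constraint says exactly that the Fourier transform of $h=\tilde\mu-\mu$ vanishes on the spectrum. If the spectrum contains $[-f_c,f_c]$, then

$$\int F\,dh=0 \tag{2}$$

for every entire $F$ of exponential type at most $2\pi f_c$ that is bounded on $\mathbb R$. To see this, apply Fourier inversion to $F((1-\delta)t)\operatorname{sinc}^2(\pi\delta f_ct)$ and let $\delta\to0$.

Throughout, $C$ denotes a positive absolute constant that may change from line to line.

## III. Main Theorem

A *sign change* is an interval $(\tau_j,\tau_{j+1})$ with $c_jc_{j+1}<0$. A dual certificate must travel between $-1$ and $1$ inside each sign change while staying flat at every translation. The following definitions measure the cost of doing so.

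*Assumption 1:* There is at least one sign change, and the infimum $\Delta$ of the lengths of the sign changes is positive.

For a subharmonic function $\phi\not\equiv-\infty$ on $\mathbb C$, let $\nu_\phi$ be its Riesz measure, normalized so that $\log|z|$ has unit mass. Given a discrete positive measure $n$ on $\mathbb R$, call $\phi$ *$D$-admissible* for $n$ if

$$\phi(z)\le\pi D|\operatorname{Im}z|\ \text{ on }\mathbb C,\qquad \nu_\phi\ge n .$$

Let $D(y;n)$ be the infimum of those $D$ for which some $D$-admissible function has $\phi(y)=0$, with $\inf\emptyset=\infty$. This quantity is monotone, positively homogeneous and subadditive in $n$. Define

$$D_*:=\sup_{I\text{ a sign change}}\ \inf_{y\in I}\ D(y;n_\Lambda). \tag{3}$$

***Theorem 1:*** There is an absolute constant $C$ such that the following hold under Assumption 1.

(a) If the spectrum of $\psi$ contains $[-f_c,f_c]$ and

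$$f_c\ \ge\ D_*+C\,D_*^{2/3}\Delta^{-1/3},$$

then (1) is the unique atomic decomposition of $x$.

(b) Suppose the spectrum of $\psi$ is contained in $[-f_c,f_c]$. If $D_*=\infty$, or if

$$f_c\ <\ \max\big\{D_*-C\,D_*^{2/3}\Delta^{-1/3},\ D_*/C\big\},$$

then (1) is not an atomic decomposition of $x$.

Evaluating $D_*$ gives separation theorems in which no potentials appear.

***Corollary 1:*** Suppose both signs occur, and every half-open interval of length $d$ contains at most $r$ translations, all of one sign. If the spectrum contains $[-f_c,f_c]$ and $f_cd\ge r+Cr^{2/3}$, then (1) is the unique atomic decomposition. If the spectrum is contained in $[-f_c,f_c]$ and $f_cd<r$, some finite mixture of this kind is not an atomic decomposition.

Let $\lambda=\max_{u>0}u/\cosh u=0.66274\ldots$ denote the Laplace limit.

***Corollary 2:*** Suppose (1) has $N$ terms and both signs occur. If the spectrum contains $[-f_c,f_c]$ and $f_c\Delta\ge\frac{2\lambda}{\pi}N+CN^{2/3}$, then (1) is the unique atomic decomposition. If the spectrum is contained in $[-f_c,f_c]$ and $f_c\Delta<\frac{2\lambda}{\pi}N-CN^{2/3}$, some mixture with the same $N$ and $\Delta$ is not an atomic decomposition.

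*Remark 1 (Band-pass waveforms):* The proof of (a) also covers complex measures. The sign changes are then replaced by any nonempty family of gaps that includes every gap across which $c_j/|c_j|$ changes. Take all gaps, and modulate. The proof of Corollary 1 with $r=1$ then shows that minimal separation $C/W$ suffices whenever the spectrum contains an interval of length $W$. Every waveform admitted in [1] has such an interval, because an integrable auto-correlation makes $|\hat\psi|^2$ continuous.

*Remark 2 (Finitely many measurements):* Theorem 1 also holds in the periodic model of [3], [4], with integer $f_c$ and with $D_*$ computed from the periodized translations. For (a), multiply periodized measures by the window $\frac12[\operatorname{sinc}^2(\pi t)+\operatorname{sinc}^2(\pi t-\pi/2)]$. It is positive, has spectrum in $[-1,1]$, and its integer translates sum to one. Multiplication therefore preserves signs, total variation and agreement on $[-f_c,f_c]$. The proof of (b) uses only a dual certificate, which in this model is a trigonometric polynomial.

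### A. Duality and Optimality Conditions

The necessary condition is the usual one.

***Proposition 1:*** Suppose the spectrum lies in $[-f_c,f_c]$ and (1) is an atomic decomposition. Then there is an entire $Q$, real on $\mathbb R$, with $|Q(z)|\le e^{2\pi f_c|\operatorname{Im}z|}$ and $Q(\tau_j)=\operatorname{sign}c_j$ for all $j$.

*Proof:* Consider the functional $Q\mapsto\int Q\,d\mu$ on real Schwartz functions with spectrum in $[-f_c,f_c]$, under the supremum norm. By Hahn–Banach, it is represented by a measure whose total variation is the norm of the functional. This measure is feasible, so that norm equals $\|\mu\|$. A maximizing sequence in the unit ball obeys the stated growth bound. Take a limit by Montel's theorem. ∎

For sufficiency we use the class $\mathcal L$ of locally uniform limits of real polynomials with only real zeros. It is closed under products and real translations. For $F\in\mathcal L$, the modulus $|F(t+i\eta)|$ is nondecreasing in $|\eta|$. A *peak function at $y$* is an $F\in\mathcal L$ of exponential type that vanishes on $\Lambda$ and satisfies $|F|\le1=F(y)$ on $\mathbb R$.

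***Lemma 1*** (cf. [12])**:** If $G\in\mathcal L$ and $G(0)=1$, there is an entire $H$ with $|H(z)-\mathbf 1_{\operatorname{Re}z>0}|\le|G(z)|$ on $\mathbb C$.

*Proof:* $G$ is a limit of products $\prod(1-a_kz)$ with real $a_k$, and each $(1-ia_k\eta)^{-1}$ is a characteristic function. By Lévy's continuity theorem, $1/G(i\eta)=\mathbb Ee^{i\eta X}$ for some real random variable $X$. Set

$$H(z)=\begin{cases}G(z)\,\mathbb E[e^{zX};X\ge0],&\operatorname{Re}z\le0,\\ 1-G(z)\,\mathbb E[e^{zX};X<0],&\operatorname{Re}z\ge0.\end{cases}$$

The formulas agree on the imaginary axis, so $H$ is entire by Morera's theorem. Both expectations have modulus at most one. ∎

***Proposition 2:*** Mark 16 points in each sign change. Suppose the set $Y$ of marked points is $\ell$-separated, and each $y\in Y$ has a peak function $F_y$ of type at most $\sigma$. If the spectrum contains $[-f_c,f_c]$ and $\pi f_c\ge\sigma+C/\ell$, then (1) is the unique atomic decomposition.

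*Proof:* Let $s$ be the left-continuous step function with $s(\tau_j)=c_j/|c_j|$ that crosses each sign change in 16 equal jumps at the marked points and has no other jumps. Then $|s|\le1$ and

$$|s(t)-s(t')|\le\tfrac18\big(1+|t-t'|/\ell\big).$$

Convolve $s$ with a fixed band-limited Schwartz probability density, dilated to have first absolute moment $\ell$. The result $S$ has type at most $C/\ell$ and satisfies $|s-S|\le1/4$.

Put $G_y(t)=F_y(t)^2\operatorname{sinc}^2(\pi(t-y)/\ell)$. These functions belong to $\mathcal L$. On $\mathbb R$ they are nonnegative and satisfy

$$\sum_{y\in Y}G_y\le2+2\sum_{k\ge1}(\pi k)^{-2}<3 .$$

Let $\tilde\mu=\mu+h$ be feasible, and define the positive measure $\gamma=|\tilde\mu|-\operatorname{Re}(\bar s\tilde\mu)$. Then

$$\|\tilde\mu\|-\|\mu\|=\|\gamma\|+\operatorname{Re}\int\bar s\,dh. \tag{4}$$

Since $G_y$ vanishes on $\Lambda$, we have $G_y\tilde\mu=G_yh$. By (2),

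$$\int G_y\,d|h|=\int G_y\,d\gamma+\operatorname{Re}\int G_y(\bar s-\bar S)\,dh .$$

The last term is at most $\frac14\int G_y\,d|h|$. Combining this with Lemma 1 and (2) gives

$$|h((y,\infty))|\le\int G_y\,d|h|\le\frac43\int G_y\,d\gamma. \tag{5}$$

Because $h(\mathbb R)=0$, the function $h((t,\infty))$ tends to zero as $t\to\pm\infty$. Summation by parts therefore yields

$$\Big|\int\bar s\,dh\Big|\le\frac18\sum_{y\in Y}|h((y,\infty))|\le\frac12\|\gamma\|.$$

If $\|\tilde\mu\|\le\|\mu\|$, then (4) forces $\gamma=0$. By (5), $h$ is then carried by the zeros of any one $F_y$. For a zero $t_0$ of multiplicity $k$, apply (2) to $F_y(t)/(t-t_0)^k$ to get $h(\{t_0\})=0$. Hence $h=0$. ∎

### B. Construction of Peak Functions

We use three standard facts about subharmonic functions [13].

- A function that is subharmonic and bounded above in a half-plane, and upper semicontinuous on its closure, is at most the Poisson integral of its boundary values.
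- $\nu_\phi(\{\tau\})\ge w$ if and only if $\phi(z)\le w\log|z-\tau|+O(1)$ near $\tau$.
- By Jensen's formula, a $D$-admissible $\phi$ with $\phi(y)=0$ satisfies

$$\int_0^R\nu_\phi\{|z-y|\le t\}\,\frac{dt}t\le2DR. \tag{6}$$

Taking $R=e\operatorname{dist}(y,\Lambda)$ in (6) shows that $\Delta D_*\ge1/e$.

For upper semicontinuous $v\le0$ on $\mathbb R$, define $P_Dv=v$ on $\mathbb R$ and

$$P_Dv(z)=\pi D|\operatorname{Im}z|+\frac1\pi\int\frac{|\operatorname{Im}z|\,v(t)}{|t-z|^2}\,dt,\qquad z\notin\mathbb R .$$

This function is upper semicontinuous. A bound $v(t)\le w\log|t-\tau|+O(1)$ near $\tau$ passes to $P_Dv$, by comparison with $w\log|(z-\tau)/(z-\tau+i)|$ in the upper half-plane.

If $\phi$ is $D$-admissible, then $P_D\phi\ge\phi$, with equality on $\mathbb R$. So $P_D\phi$ satisfies the sub-mean inequality at real points and is again $D$-admissible. We may therefore assume $\phi=P_D\phi$, which is symmetric about $\mathbb R$ and has its Riesz measure on $\mathbb R$. If also $\phi(0)=0$, Hadamard's representation [13, Ch. 4] reads

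$$\phi(z)=b\operatorname{Re}z+\int\Big(\log\Big|1-\frac zt\Big|+\mathbf 1_{|t|>1}\frac{\operatorname{Re}z}t\Big)d\nu_\phi(t),\qquad b\in\mathbb R. \tag{7}$$

In particular, $\phi(t+i\eta)$ is nondecreasing in $|\eta|$.

***Lemma 2:*** If $D(0;n_\Lambda)<D$, there is an $F\in\mathcal L$ that vanishes on $\Lambda$ and satisfies $F(0)=1$ and

$$|F(z)|\le e^\pi(1+D|z|)\,e^{\pi D|\operatorname{Im}z|}.$$

*Proof:* Take a $D$-admissible $\phi$ of the form (7), and truncate the integral to $|t|\le T$. Replace the remaining linear term $b_T\operatorname{Re}z$ by $k\log|1+b_Tz/k|$ with $k$ large. This exhibits $\phi$, in the upper half-plane, as a locally uniform limit of functions

$$\phi_T(z)=\sum_{|\tau_j|\le T}\log|1-z/\tau_j|+\int\log|1-az|\,d\varrho(a),$$

where $\varrho$ is a finite positive measure on $\mathbb R$. By adding mass at $a=0$, make its total mass an integer $M\ge2$. Let $\alpha:(0,M)\to\mathbb R$ be its nondecreasing quantile function.

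Fix $z$ with $\operatorname{Im}z>0$. The function $f(u)=\log|1-\alpha(u)z|$ is first nonincreasing and then nondecreasing, and it is at least $\log(\operatorname{Im}z/|z|)$. Bound $f(i)$ by $\int_{i-1}^if$ on the first branch and by $\int_i^{i+1}f$ on the second. Exactly one unit interval is unused, so

$$\sum_{i=1}^{M-1}f(i)\le\int_0^Mf+\log\frac{|z|}{\operatorname{Im}z}.$$

Thus the polynomial

$$F_T(z)=\prod_{|\tau_j|\le T}(1-z/\tau_j)\prod_{i=1}^{M-1}(1-\alpha(i)z)$$

satisfies $|F_T(z)|\le|z|e^{\phi_T(z)}/\operatorname{Im}z$. By monotonicity in $|\operatorname{Im}z|$, these polynomials are locally bounded on $\mathbb C$. A subsequential limit $F$ obeys $|F(z)|\le|z|e^{\pi D\operatorname{Im}z}/\operatorname{Im}z$ in the upper half-plane. Apply this at $z+i/D$ and use monotonicity again. ∎

The next lemma turns an approximate maximum into an exact one nearby. It uses a classical Chebyshev-type multiplier. For $J=[p,q]$, let

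$$E_{J,\beta}(z)=\cos\Big(\beta\sqrt{(z-p)(z-q)}\Big).$$

The product formula for the cosine shows that $E_{J,\beta}\in\mathcal L$. Moreover, $\log|E_{J,\beta}|\le\beta|\operatorname{Im}z|+O(1)$ on $\mathbb C$, and $|E_{J,\beta}|\le1$ on $\mathbb R\setminus J$.

***Lemma 3:*** Let $J$ be a closed interval of length $L\ge32\ell$ with an endpoint at $y$. Let $\phi$ be subharmonic with $\phi\le\sigma|\operatorname{Im}z|+m$, where $1\le m\le\sigma\ell$. Suppose $\phi(z_0)\ge0$ for some $z_0$ with $|z_0-y|\le\ell$. Put $\beta=C_1\sigma\sqrt{\ell/L}$, with $C_1$ a large absolute constant. Then $\phi+\log|E_{J,\beta}|$ attains its maximum over $\mathbb R$ at a point $y'\in J$ at distance at least $\ell$ from both endpoints. After this maximum is subtracted, the function is at most $(\sigma+\beta)|\operatorname{Im}z|$.

*Proof:* We may take $y=0$ and $J=[0,L]$. Let $\omega(z)$ be the harmonic measure of $(8\ell,16\ell)$ in the half-plane containing $z$. If $\phi\le-A<0$ on this interval, then $\phi\le\sigma|\operatorname{Im}z|+m-A\omega$.

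The mean of $\omega$ on the circle $|z-z_0|=4\ell$ is at least an absolute constant $c_0>0$. The sub-mean inequality gives $c_0A\le6\sigma\ell$. Hence $\phi(t_1)\ge-C\sigma\ell$ for some $t_1\in(8\ell,16\ell)$.

Since $t_1(L-t_1)\ge4\ell L$, the sum $\phi+\log|E_{J,\beta}|$ is at least $2C_1\sigma\ell-C\sigma\ell-\log2$ at $t_1$. On $\mathbb R\setminus[\ell,L-\ell]$ it is at most $m+C_1\sigma\ell$, which is smaller when $C_1$ is large. Upper semicontinuity gives $y'$. The last claim follows from the Poisson bound in each half-plane. ∎

### C. Proof of Theorem 1

*Part (a).* Let $D=D_*+k_0/\Delta$, with $k_0$ a large absolute constant. Put

$$\epsilon=(D\Delta)^{-1/3},\qquad \ell=\epsilon^2\Delta=\frac1{\epsilon D},\qquad L=\frac\Delta{32}.$$

Then $\epsilon\le k_0^{-1/3}$ is small, and $L\ge32\ell$.

Each sign change contains a point $y_0$ with $D(y_0;n_\Lambda)<D$. By symmetry, suppose the sign change extends at least $\Delta/2$ to the right of $y_0$. Apply Lemma 2 at $y_0$ and multiply by $\operatorname{sinc}(\epsilon D(z-y_0))$. We obtain $F_0\in\mathcal L$, vanishing on $\Lambda$, with $F_0(y_0)=1$ and

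$$\log|F_0(z)|\le(\pi+\epsilon)D|\operatorname{Im}z|+\log(C/\epsilon).$$

Since $\log(C/\epsilon)\le1/\epsilon=D\ell$, Lemma 3 applies with $J=[y_0,y_0+L]$. It shows that a constant multiple of $F_0E_{J,\beta}$ is a peak function at some $y_1\in[y_0+\ell,y_0+L-\ell]$.

Repeat this step from $y_1$, now with $m=1$, and continue until $y_{16}$. Each step multiplies the bound on the type by at most $1+C\epsilon$. The points $y_1,\dots,y_{16}$ lie in the sign change, at distance at least $\ell$ from each other and from its endpoints.

Proposition 2 now gives uniqueness for $f_c\ge D(1+C\epsilon)$. Because $\Delta D_*\ge1/e$, this bound is at most $D_*+CD_*^{2/3}\Delta^{-1/3}$.

*Part (b).* Suppose (1) is an atomic decomposition, and take $Q$ from Proposition 1. Bernstein's inequality gives $|Q'(z)|\le2\pi f_ce^{2\pi f_c|\operatorname{Im}z|}$, and hence $\pi f_c\Delta\ge1$. It therefore suffices to prove

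$$D_*\le f_c\big(1+C(f_c\Delta)^{-1/3}\big). \tag{8}$$

Fix a sign change of length $g$. By the mean value theorem we may place the origin inside it so that $|Q'(0)|=2/g$. Let $\sigma=\pi f_c+k_0/\Delta$ and $k=\sigma g\ge k_0$, with $k_0$ again a large absolute constant. The function

$$\phi_0(z)=\frac12\log\Big|\frac g2Q'(z)\Big|+\frac{\pi}{2\Delta}|\operatorname{Im}z|$$

is subharmonic, vanishes at $0$, and is at most $\sigma|\operatorname{Im}z|+\frac12\log k$. We turn it into an admissible function in three steps.

*1) Counting.* Suppose a bounded interval $I$ contains $p\ge1$ translations, with $p'$ sign changes between them. The derivative $Q'$ vanishes at each translation. By Rolle's theorem it also vanishes between neighbors of equal sign. Since $p'\Delta\le|I|$,

$$\nu_{\phi_0}(I)\ge\frac{2p-1-p'}2+\frac{|I|}{2\Delta}\ge n_\Lambda(I)-\frac12 .$$

*2) Moving the mass onto $\Lambda$.* Define

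$$q(t)=\sup_{t'\le t}\,(n_\Lambda-\nu_{\phi_0})((t',t]).$$

Then $0\le q\le1/2$, and $q(t_2)-q(t_1)\ge(n_\Lambda-\nu_{\phi_0})((t_1,t_2])$ for $t_1<t_2$. So $q$ has locally bounded variation and $\nu_{\phi_0}+dq\ge n_\Lambda$. For $z\notin\mathbb R$, put

$$u(z)=-\operatorname{Re}\int\Big(\frac1{t-z}-\frac1{t-i/\sigma}\Big)q(t)\,dt .$$

Local integration by parts shows that $u$ has signed Riesz measure $dq$. Hence $\phi_0+u$ agrees almost everywhere with a subharmonic function $\phi_1$ such that $\nu_{\phi_1}\ge n_\Lambda$.

We have $u(\pm i/\sigma)=0$ and $|\nabla u|\le\pi/(2|\operatorname{Im}z|)$. Integrating along hyperbolic geodesics gives

$$|u(z)|\le\frac\pi2\log\frac{(1+\sigma|z|)^2}{\sigma|\operatorname{Im}z|}.$$

Averaging over discs of radius $1/\sigma$ then yields

$$\phi_1(z)\le\sigma|\operatorname{Im}z|+\tfrac12\log k+\pi\log(1+\sigma|z|)+C .$$

The mean of $\phi_1$ over the disc centered at $0$ is at least $-C$. So $\phi_1(z_0)\ge-C$ for some $|z_0|\le1/\sigma$.

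*3) Making the maximum exact.* Set $\phi_2=\phi_1+\pi\log|\operatorname{sinc}(z/g)|+C$, with $C$ chosen so that $\phi_2(z_0)\ge0$. Then

$$\phi_2\le(\sigma+\pi/g)|\operatorname{Im}z|+m,\qquad m=C\log k\ge1,$$

with a constant independent of $k_0$. Let $\ell=m/\sigma$, and let $J$ be whichever of $[0,g/2]$ and $[-g/2,0]$ lies in the closure of the sign change. For large $k_0$ we have $g/2\ge32\ell$. Lemma 3 gives a point $y'$ in the sign change with

$$\pi D(y';n_\Lambda)\le\Big(\sigma+\frac\pi g\Big)\Big(1+C\sqrt{\frac{\log k}{k}}\Big).$$

Since $k\ge\pi f_c\Delta\ge1$ and $g\ge\Delta$, this implies (8). ∎

## IV. Explicit Thresholds

Both corollaries use the fact that an admissible function can be pulled apart at real points where it equals zero.

***Lemma 4:*** Let $\phi$ be $D$-admissible for $n$. Cut $\mathbb R$ at a locally finite set of points where $\phi=0$. Translate the pieces, preserving their order, so that each cut becomes a closed bounded interval, called an opening. Let $\tilde n$ be the measure $n$ carried along with the pieces. Then $D(y;\tilde n)\le D$ for every $y$ in an opening.

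*Proof:* Assume $\phi=P_D\phi$, and undo any cut whose opening is a single point. Let $v$ be the transported boundary function, set to zero on the openings, and put $\tilde\phi=P_Dv$.

No two pieces have moved closer, and $\phi\le0$ on $\mathbb R$. Thus, in the vertical strip over a piece that was moved by $a$, we have $\tilde\phi(z)\ge\phi(z-a)$, with equality on $\mathbb R$. Similarly, over an opening made at $t_0$,

$$\tilde\phi(t+i\eta)\ge\phi(t_0+i\eta)\ge0=\tilde\phi(t).$$

So the local sub-mean inequality holds everywhere except possibly at the endpoints of the openings. These points are isolated, and at each of them $\tilde\phi$ and its upper limit equal zero, so they are removable. The logarithmic singularities of $v$ pass to $P_Dv$. Hence $\tilde\phi$ is $D$-admissible for $\tilde n$. ∎

### A. Proof of Corollary 1

Let $y$ be the midpoint of a sign change, so that $\operatorname{dist}(y,\Lambda)\ge d/2$. Splitting the indices modulo $r$ divides $\Lambda$ into $r$ sets, each $d$-separated. Enlarge each set to a two-sided infinite $d$-separated sequence that stays at distance at least $d/2$ from $y$.

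The function $\log|\sin(\pi z/d)|$ is $(1/d)$-admissible for the lattice $d\mathbb Z$, and it equals zero at the midpoints of the lattice. Each enlarged sequence arises by cutting at these midpoints, with $y$ in an opening. Lemma 4 and subadditivity give $D_*\le r/d$. Since $\Delta\ge d$, Theorem 1(a) applies.

For the converse, put a negative coefficient at $0$ and positive coefficients at $\pm(d+jd/r)$ for $0\le j\le M$. Suppose this is an atomic decomposition for every $M$. Proposition 1 and Montel's theorem then give a single $Q$ that works for all $j\ge0$. The function $\frac12\log|(1-Q)/2|$ is $f_c$-admissible for the translations with positive coefficients, and it equals zero at $0$. Letting $R\to\infty$ in (6) gives $f_c\ge r/d$. ∎

### B. Two Clusters

Let $u_0$ solve $u_0\tanh u_0=1$. Then

$$\lambda=\frac{u_0}{\cosh u_0}=\frac1{\sinh u_0},\qquad u_0^2=1+\lambda^2 .$$

The map $z=\tanh w$ takes the strip $|\operatorname{Im}w|<\pi/2$ onto $U=\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}$. The Green function of $U$ with real pole $\tau=\tanh w_0$ is $\mathcal G(z,\tau)=\log|\coth\frac{w-w_0}2|$. For $t\in(-1,1)$ this gives

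$$\sinh\mathcal G(t,\tau)=\frac{\sqrt{1-t^2}\sqrt{1-\tau^2}}{|t-\tau|}. \tag{9}$$

The function $\operatorname{Re}\sqrt{1-z^2}$ is positive and harmonic in $U$. It vanishes on the slits and equals $|\operatorname{Im}z|+O(1)$.

***Lemma 5:*** Let $n$ consist of two atoms at distance $g$, with total mass $N$. Then $D(y;n)\le2\lambda N/(\pi g)$ for some $y$ between the atoms.

*Proof:* By homogeneity and affine changes of variable, it suffices to treat one example for each ratio of the masses in $(0,1]$. For an angle $\omega\ge0$, put

$$X=\cos^{-2}\omega,\qquad \theta=\arctan(\lambda X),\qquad A=\theta-\omega,\qquad B=\theta+\omega .$$

We have $A>0$ because $2\lambda>1$. Restrict $\omega$ so that $B<\pi/2$. Let $a=\sin A$, $b=\sin B$ and $g=a+b$. Place the masses

$$n_1=\frac{b\cos A}g\ \text{ at }-a,\qquad n_2=\frac{a\cos B}g\ \text{ at }b .$$

By continuity, $n_2/n_1=\tan A/\tan B$ takes every value in $(0,1]$. Also $N=\cos\theta/\cos\omega$ and $g=2\sin\theta\cos\omega=2\lambda N$. So we must find $y$ with $\pi D(y;n)\le1$.

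Take $y=b-a$, and define

$$\phi(z)=\operatorname{Re}\sqrt{1-z^2}-n_1\mathcal G(z,-a)-n_2\mathcal G(z,b),$$

extended by zero on the slits. A partial fraction expansion gives

$$2\,\partial_z\phi=\sqrt{1-z^2}\,\frac{z-y}{(z+a)(z-b)} .$$

This formula shows that the normal derivative of $\phi$ into $U$ is positive along the open slits. Thus $\phi$ is subharmonic on $\mathbb C$. It also shows that $\phi\le0$ on $\mathbb R\setminus(-a,b)$, and that the maximum on $(-a,b)$ is at $y$. Hence $\phi-\phi(y)$ is $(1/\pi)$-admissible, provided $\phi(y)\ge0$.

Let $c=\sqrt{1-y^2}$. By (9) and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$,

$$\phi(y)\ge c-N\operatorname{arsinh}(cZ),\qquad Z=\frac{\cos^2A+\cos^2B}{gN}=\frac{1+\cos2\theta\cos2\omega}{\sin2\theta}.$$

*Case $\theta\ge\pi/4$.* Here $\omega<\pi/4$, so

$$NZ=\frac{1+\cos2\theta\cos2\omega}{2\sin\theta\cos\omega}\le1 .$$

Since $\operatorname{arsinh}(cZ)\le cZ$, we get $\phi(y)\ge0$.

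*Case $\theta<\pi/4$.* Here $Z\le\cot\theta=1/(\lambda X)$. Since $y=2\cos\theta\sin\omega$,

$$c^2=1-\frac{4(X-1)}{X(1+\lambda^2X^2)}\ge X^{-3}.$$

The inequality follows from $(X+1+X^{-1})(X^{-1}+\lambda^2X)\ge4$. Indeed, the two factors are at least $3$ and $1.36$ for $1\le X\le1.2$, and at least $3.03$ and $2\lambda>1.325$ for $X\ge1.2$.

Let $p=1/(1+\lambda^2)>2/3$. The function $\log\operatorname{arsinh}\xi$ is concave in $\log\xi$, because its slope is $(\tanh u)/u$ at $\xi=\sinh u$. Its tangent at $\xi=1/\lambda$ gives $\operatorname{arsinh}\xi\le u_0(\lambda\xi)^p$. The weighted arithmetic–geometric mean inequality gives

$$(u_0N)^2=\frac X{p+(1-p)X^2}\le X^{2p-1}.$$

Therefore $N\operatorname{arsinh}(cZ)\le c^pX^{-1/2}\le c^{p+1/3}\le c$, and again $\phi(y)\ge0$. ∎

### C. Proof of Corollary 2

Fix a sign change, with $n_1$ translations to its left and $n_2$ to its right. Apply Lemma 5 to masses $n_1,n_2$ at its endpoints, and let $y$ be the resulting point. Cut at $y$ and pull the two halves apart. Lemma 4 gives

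$$D(y;n_1\delta_{\tau_i}+n_2\delta_{\tau_j})\le\frac{2\lambda N}{\pi\Delta}\qquad\text{whenever }\tau_i<y<\tau_j .$$

The average of these $n_1n_2$ measures is $n_\Lambda$. By subadditivity and homogeneity, $\Delta D_*\le2\lambda N/\pi$, and Theorem 1(a) applies.

For the converse, let $a=1/\cosh u_0$. Choose $\lfloor N/2\rfloor$ points $\tau\in[(1-1/N)a,\,a]$ with positive coefficients, and give their reflections $-\tau$ negative coefficients. If $N$ is odd, add one positive term to the right of $a$.

Let $\phi$ be $D$-admissible with $\phi(y)=0$ for some $y$ in the sign change. The function

$$\phi(z)+\sum_\tau\big[\mathcal G(z,\tau)+\mathcal G(z,-\tau)\big]-\pi D\operatorname{Re}\sqrt{1-z^2}$$

is subharmonic and bounded above in $U$, with nonpositive upper limits on the slits. It is therefore nonpositive.

By the convexity of $\log\coth$ and (9), each bracket evaluated at $y$ is at least $2\mathcal G(0,\tau)\ge2u_0$. Hence $\pi D\ge(N-1)u_0$. Since $\Delta\ge2(1-1/N)a$, we obtain

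$$\frac{2\lambda}\pi(N-2)\le\Delta D_*\le\frac{2\lambda}\pi N .$$

The product $\Delta D_*$ is invariant under dilation, so we may rescale to any prescribed $\Delta$. Theorem 1(b) completes the proof. ∎

## V. Conclusions

For a low-pass waveform and a real mixture with both signs, the density $D_*$ determines the critical bandwidth up to a relative error $O((\Delta D_*)^{-1/3})$. This gives the exact leading constants for clustered mixtures under a local count and under a total count. We do not know the best exponent in the error term. When $\Delta D_*$ stays bounded, the theorem locates the threshold only within a constant factor. Noisy data and a matching converse for spectra with several bands remain to be studied.
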